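# High-accuracy likelihood evaluation with diffusions takes $d^{3/2}$ score queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besides generating samples, diffusion models assign likelihoods. The usual method integrates the divergence of the score over all noise levels, and each exact divergence in dimension $d$ costs about $d$ network evaluations. Existing guarantees scale polynomially in the inverse accuracy $1/\varepsilon$, and it was not known how much of this cost is necessary. For a measure of radius $R$ convolved with a standard Gaussian, we compute the log-density at a typical point to error $\varepsilon$ using $d\min\{R,\sqrt d\}\cdot\mathrm{polylog}(dR/\varepsilon)$ queries to $L^2$-accurate scores. We prove that this is optimal up to an arbitrarily small power of $d$ for small inverse-polynomial $\varepsilon$, even if the score error is below $\varepsilon$ by any fixed polynomial factor. In the standard scaling $R=\sqrt d$, the optimal exponent is $3/2$. The algorithm carries the low-degree-in-time idea of Gatmiry, Chen and Salim from sampling to density evaluation. The lower bound hides nearly $\sqrt d$ independent matrix traces at sharp phase transitions of the posterior.

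## 1 Introduction

A diffusion model learns the scores of a distribution $q$ along a noise process. The scores are used to draw samples from $q$, and also to evaluate $\log q(x)$ at a given point [SSK+21]. Likelihoods are needed for model comparison, compression and importance weighting.

The cost of sampling has been studied closely. Gatmiry, Chen and Salim [GCS26] showed that, along the probability flow, the score is close to a low-degree polynomial in time on short windows. They deduced a sampler whose cost is polylogarithmic in $1/\varepsilon$ and is governed by the radius of the distribution instead of its dimension. Chen, Chewi, Daskalakis and Rakhlin [CCDR26] then obtained high-accuracy samplers that use $\tilde O(d)$ queries and need only $L^2$-accurate scores.

Much less is known about likelihoods. The change-of-variables formula involves the trace of the Jacobian of the score. One can compute this trace exactly, at $d$ evaluations per time step, or estimate it randomly and accept Monte Carlo error. This has been a recognized bottleneck since [GCB+19], and it continues to motivate new methods [PG26, JTDP26]. The question we study is:

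> *How many score queries are needed to evaluate a log-likelihood to high accuracy?*

### 1.1 Our contributions

We determine the exponent for the class of targets in [GCS26], rescaled to have unit noise.

**Assumption 1 (Bounded plus noise).** $q=\mu*\mathcal N(0,I_d)$, where $\mu$ is supported in the centered ball of radius $R\ge1$.

Throughout, $\rho=\min\{R,\sqrt d\}$. The algorithm receives a point $x\sim q$ and access to scores with $L^2$ error $\eta$. It must output $\log q(x)\pm\varepsilon$.

**Theorem 1 (Informal, see Theorems 2 and 3).**

1. *If $\eta\le\varepsilon/\mathrm{poly}(d,R,\log\frac1\varepsilon)$, then $d\rho\cdot\mathrm{polylog}(dR/\varepsilon)$ queries suffice.*
2. *Fix $\alpha\in(0,1/2)$ and $K_1>0$. If $R\ge d^\alpha$ and $\varepsilon$ is a small enough inverse polynomial, then $d^{1-\alpha}\rho$ queries are necessary, even when $\eta=\varepsilon d^{-K_1}$.*

To our knowledge, part 1 is the first guarantee for this problem that is polylogarithmic in $1/\varepsilon$, and part 2 is the first query lower bound. Part 2 holds for all adaptive randomized algorithms.

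At $R=\sqrt d$, high-accuracy likelihood evaluation is therefore polynomially harder than high-accuracy sampling. It is also polynomially harder than constant-accuracy evaluation, which takes $\tilde O(d)$ queries (Proposition 1). Taking $R=d^\alpha$ shows that the dimension-free guarantee of [GCS26] has no counterpart for likelihoods.

### 1.2 Related work

**Likelihoods from scores.** Integral formulas for the log-density appear in [SSK+21, KBV23, Pre24], among others. The closest guarantee is due to Chewi, Kalavasis, Mehrotra and Montasser [CKMM25]. They introduced PAC density estimation, whose success criterion we use, and reduced it to score estimation with a number of calls polynomial in $d$ and $1/\varepsilon$.

**Low degree in time.** From [GCS26], which builds on [LSV18], we take the central idea: posterior averages along a smooth path are nearly polynomial in time, so logarithmically many nodes per window suffice. Their windows have length about $R^{-2}$, which would give $d^2$ queries here when $R=\sqrt d$. We replace their derivative bounds by a zero-freeness condition that the algorithm can test, and choose the windows adaptively. The square-root saving is modeled on the adaptive cooling schedules of [ŠVV09].

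**Lower bounds.** Xun and Price [XP26] proved that sampling needs $\tilde\Omega(\sqrt d)$ score queries, using the sharp decoding threshold of a random code. Kou and Wang [KW26] used about $d^{1/3}$ independent codes with separated thresholds to bound parallel rounds. We need nearly $\sqrt d$ separated thresholds. Our construction uses layered decoding and secrecy [ZLLS14] and random binning [YAG14], in a recursion reminiscent of polar codes [Ari09]. Gaussian matrices are standard hard instances for matrix-vector queries [SER18, JPWZ21], and [WZZ22] gives lower bounds for sequences of traces.

### 1.3 Roadmap

Section 2 gives the model and the algorithm. Section 3 states the main lemmas and theorems and describes the hard instance. The appendices contain all proofs.

## 2 Preliminaries and our algorithm

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random vector, and $\gamma_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. The vectors $\xi,\xi',g$ are independent standard Gaussians.

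### 2.1 Diffusion models and score access

For $\sigma\ge1$ let $q_\sigma=\mu*\gamma_\sigma$, so that $q_1=q$. Up to rescaling, these are the marginals of the forward process. With $X\sim\mu$ and $m_\sigma(y)=\mathbb E[X\mid X+\sigma\xi=y]$, Tweedie's formula reads
$$\nabla\log q_\sigma(y)=(m_\sigma(y)-y)/\sigma^2.$$
A query is a pair $(\sigma,y)$, and the answer is $\hat s_\sigma(y)$ for a fixed measurable map $\hat s$.

**Assumption 2 ($L^2$ score error).** $\mathbb E_{y\sim q_\sigma}|\hat s_\sigma(y)-\nabla\log q_\sigma(y)|^2\le\eta^2/\sigma^2$ for all $\sigma\ge1$.

Equivalently, the denoiser $\hat m_\sigma(y)=y+\sigma^2\hat s_\sigma(y)$ has $L^2(q_\sigma)$ error at most $\eta\sigma$. We assume no smoothness of $\hat s$.

### 2.2 The likelihood as a one-dimensional integral

Write the input as $x=X_0+\xi$ with $X_0\sim\mu$. Draw $g$ once, and for real $u$ put
$$y_u=x+g\sinh u,\qquad\sigma_u=\cosh u.$$
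This path is smooth and explicit, and $y_u\sim q_{\sigma_u}$ for each $u$. Let $x_\circ=0$ if $R\le\sqrt d$, and $x_\circ=x$ otherwise. Define
$$\psi(u)=\log\frac{q_{\sigma_u}(y_u)}{\gamma_{\sigma_u}(y_u-x_\circ)}=\log\int e^{\Psi_u}\,d\mu,\qquad\Psi_u=\phi_1\operatorname{sech}^2u+\phi_2\operatorname{sech}u\tanh u,$$
where $\phi_1(X)=\langle x-x_\circ,X-x_\circ\rangle-\frac12|X-x_\circ|^2$ and $\phi_2(X)=\langle g,X-x_\circ\rangle$. Then
$$\log q(x)=\log\gamma_1(x-x_\circ)+\psi(T)-\int_0^T\psi'(u)\,du.\tag{1}$$
Put $S(y)=\sigma_u\nabla\log q_{\sigma_u}(y)$. The heat equation gives
$$\psi'(u)=\langle g,S(y_u)\rangle+\tanh u\Big(|S(y_u)|^2+\sum_{i=1}^d\partial_zS_i(y_u+\sigma_uze_i)\big|_{z=0}\Big)-\frac{d}{du}\log\gamma_{\sigma_u}(y_u-x_\circ).\tag{2}$$

### 2.3 Our algorithm

Let $\varepsilon,\delta\in(0,1/2)$ be the accuracy and the failure probability. Set
$$L=\Big\lceil\log\frac{2dR}{\varepsilon\delta}\Big\rceil,\quad T=C_1L,\quad\tau=\frac{\varepsilon}{400T},\quad B=C_2\rho^2L,\quad n=C_3L,$$
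where $C_1,C_2,C_3$ are large absolute integers, chosen in this order.

The estimate $\hat\psi'(u)$ is (2) with $\sigma_u\hat s_{\sigma_u}$ in place of $S$. Each $\partial_z$ is computed by differentiating the interpolant at the $n$ Chebyshev nodes of $[-\frac1{12R},\frac1{12R}]$. One value of $\hat\psi'$ costs $dn+1$ queries.

> **Algorithm 1 (AdaptiveLikelihood).**
>
> 1. Draw $g$. Place the intervals $[k,k+1]$, $0\le k<T$, in a queue.
> 2. While the queue is nonempty, remove an interval $I$, with midpoint $u$ and length $\ell$, and compute
> $$\hat\kappa(I)=2\ell\big(\hat\psi'(u+2\ell)-\hat\psi'(u-2\ell)\big)+16B\ell^2.$$
> If $\hat\kappa(I)>1/10$, add both halves of $I$ to the queue. Otherwise accept $I$, and let $Q_I$ be the $n$-point Gauss–Legendre quadrature of $\hat\psi'$ on $I$. Abort if more than $400T\sqrt B$ intervals have been removed.
> 3. Return $\log\gamma_1(x-x_\circ)-\sum_IQ_I$.

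## 3 Overview of proof

### 3.1 Low-degree approximation along the path

We first restrict $\mu$ to a set on which $\Psi_u$ varies at rate at most $B$.

**Lemma 1 (Localization).** *With probability at least $1-2\delta/3$, we have $|\xi|,|g|=O(\sqrt{dL})$, and for each integer $0\le k<T$ there is a set $\Omega_k$ with $\mu(\Omega_k)>0$ such that:*

1. *$|\partial_u\Psi_u|,|\partial_u^2\Psi_u|\le B$ on $\Omega_k$, for complex $u$ with $|\operatorname{Re}u-k|\le3$ and $|\operatorname{Im}u|\le1$;*
2. *$\psi_k(u)=\log\int_{\Omega_k}e^{\Psi_u}d\mu$ satisfies $|\psi_k'-\psi'|\le\tau$ on $[k-3,k+3]$.*

On this event, for $I\subseteq[k,k+1]$, define $\kappa(I)$ like $\hat\kappa(I)$ but with $\psi_k'$ in place of $\hat\psi'$. The main structural fact is that this two-point test certifies low degree on all of $I$, and that few intervals fail it.

**Lemma 2 (Low degree).** *If $I$ has length $\ell$ and $\kappa(I)\le1/8$, then $\psi_k'$ is within $O(2^{-n}/\ell)$ on $I$ of a polynomial of degree less than $n$.*

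**Lemma 3 (Few windows).** *The numbers $\kappa(I)$ are nonnegative. Their sum over the dyadic subintervals of $[k,k+1]$ of length $\ell$ is at most $112B\ell$.*

### 3.2 Convergence of the algorithm

The queries are adaptive, but they come from a short list fixed in advance. This is why $L^2$ accuracy is enough.

**Lemma 4 (Evaluation).** *Let $\eta\le\varepsilon\delta/(dRL)^C$ for a large absolute constant $C$. On the event of Lemma 1, outside a further event of probability $\delta/3$, we have $|\hat\psi'-\psi'|\le\tau$ at the test points and quadrature nodes of every dyadic interval in $[0,T]$ of length between $1/(2800B)$ and $1$.*

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2 with $\eta\le\varepsilon\delta/(dRL)^C$, Algorithm 1 makes $O(d\rho L^{7/2})$ queries. With probability at least $1-\delta$ over $x\sim q$ and $g$, its output is within $\varepsilon$ of $\log q(x)$.*

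For comparison, standard stochastic calculus avoids the divergence at low accuracy.

**Proposition 1.** *If $\eta\le\varepsilon\delta/(C\sqrt L)$, the same guarantee is achieved with $O(\rho^2L^2/(\varepsilon\delta)^2)$ queries.*

### 3.3 Many sharp phase transitions

For the lower bound we use the signal-to-noise ratio $s=\sigma^{-2}\in(0,1]$. A quantity is *negligible* if it is $d^{-\omega(1)}$. We need a signal that reveals nearly $\rho$ bits one at a time, each within a narrow window that is known in advance.

**Lemma 5 (Staircase).** *For every $\alpha\in(0,1/2)$ there is $\beta>0$ such that the following holds for large $d$ and $d^\alpha\le\rho\le\sqrt d$. There is a finitely supported random vector $(U,\chi)\in\mathbb R^D\times\{\pm1\}^N$ with*
$$D\le d/2,\qquad|U|\le\rho/2,\qquad\rho d^{-\alpha/2}\le N\le\rho.$$
*There are thresholds $\frac14\le s_1<\dots<s_N\le\frac12$ with gaps at least $\Delta$, and a width $w$ with $1/d\le w\le d^{-\beta}\Delta$. Writing $Y_s=U+\xi/\sqrt s$, we have uniformly in $j$:*

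1. *$\chi_j$ can be recovered from $Y_{s_j+w}$ with negligible error probability;*
2. *$\mathbb E\big|\mathbb E[\chi_j\mid Y_{s_j-w},\chi_{<j}]\big|$ is negligible.*

Lowering $s$ amounts to adding independent noise. So property 1 persists at larger $s$, and property 2 persists at smaller $s$.

Independent codes on $N$ blocks would have windows of width about $\sqrt{N/d}$, and these overlap once $N>d^{1/3}$. Our construction instead codes recursively across many copies of a coarser staircase, so that all thresholds share all coordinates.

### 3.4 Hiding traces in the transitions

**Theorem 3 (Lower bound).** *For every $\alpha\in(0,1/2)$ and $K_1>0$ there is $K_0$ such that the following holds for every fixed $K\ge K_0$, all large $d$, and all $R\ge d^\alpha$. Let $\varepsilon=d^{-K}$ and $\eta=\varepsilon d^{-K_1}$. For every randomized algorithm making at most $d^{1-\alpha}\rho$ queries, there is a pair $(\mu,\hat s)$ satisfying Assumptions 1 and 2 on which the algorithm, given $x\sim q$, outputs $\log q(x)\pm\varepsilon$ with probability at most $1/10$.*

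In this subsection and Appendix C, constants may depend on $\alpha$ and $K_1$. Exponents written $d^{O(1)}$ do not depend on $K$.

**The reference measure.** Let $p=\lceil(K_1+4)/\beta\rceil$, $d'=\lfloor d/(2p)\rfloor$, and $\lambda_k=kd$ for $1\le k\le p$. Under $\mathbb P_0$, draw $(U,\chi)$ from Lemma 5 and independent $Z_k\sim\mathcal N(0,I_{d'}/\lambda_k)$. Put $X=(U,Z_1,\dots,Z_p,0)\in\mathbb R^d$. Write $q^0_\sigma$ and $m^0_\sigma$ for its noisy laws and denoisers, and $q^0=q_1^0$. Given $y=X+\xi/\sqrt s$, the blocks remain independent, and
$$Z_k\sim\mathcal N\big(z_k,\ I/(s+\lambda_k)\big),\qquad z_k=\frac{s\,y_k}{s+\lambda_k},$$
where $y_k$ is the corresponding block of $y$.

**Splitting a trace.** Partition the indices into $M=\lfloor N/(p+1)\rfloor$ consecutive groups of size $p+1$, discarding those left at the end. For each group $\mathcal I$, choose numbers $a_j$ such that
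$$\sum_{j\in\mathcal I}c_j(s)\equiv1,\qquad c_j(s)=\frac{a_j(s-s_j)^p}{\prod_k(1+s/\lambda_k)}=r_{j0}+\sum_{k=1}^p\frac{r_{jk}}{s+\lambda_k}.$$
The last expression is the partial fraction expansion. Clearing the denominator and comparing coefficients gives a Vandermonde system for the $a_j$, with $\Delta$-separated nodes $-s_j$ and a bounded right side. By Lagrange interpolation it has a solution with $|a_j|=O(\Delta^{-p})$. Hence $|r_{jk}|\le d^{O(1)}$ and
$$|c_j(s)|=O\big((|s-s_j|/\Delta)^p\big)\qquad(s\ge0).\tag{3}$$
For a symmetric matrix $G$, let $f_j(Z;G)=r_{j0}\operatorname{tr}G+\sum_kr_{jk}Z_k^\top GZ_k$. Uniqueness of partial fractions and the posterior formula give
$$\sum_{j\in\mathcal I}f_j(Z;G)=\operatorname{tr}G,\qquad\mathbb E_0[f_j(Z;G)\mid y]=\sum_kr_{jk}z_k^\top Gz_k+c_j(s)\operatorname{tr}G.\tag{4}$$

**The target.** For each group, and each value of the signs preceding that group, draw an independent $d'\times d'$ GOE matrix, with diagonal entries of variance 2. Let $G_j(\chi)$ be the matrix selected by the group of $j$ and the corresponding prefix of $\chi$.

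Call the family *tame* if every matrix has operator norm at most $d$. There are at most $2^{\sqrt d}$ matrices, and each fails this bound with probability $e^{-\Omega(d)}$. So the family is tame with probability $1-o(1)$.

With $\nu=d\varepsilon$, put
$$f=\sum_j\chi_jf_j(Z;G_j(\chi)),\qquad W=(1+\nu f)\,\mathbf 1\{|Z|\le2\}.$$
For a tame family, $\mu$ is the law of $X$ under $(W/\mathbb E_0W)\,\mathbb P_0$.

**The oracle.** At ratio $s$, call $j$ *past* if $s\ge s_j+w$, *future* if $s\le s_j-2w$, and *active* otherwise. Since $\Delta>3w$, every index that precedes a past or active index is past. For past $j$, let $\hat\chi_j=\hat\chi_j(s,y)$ be the most likely value of $\chi_j$ given $y$ under $\mathbb P_0$. Define
$$\hat f=\sum_{j\text{ past}}\hat\chi_jf_j(Z;G_j(\hat\chi))+\sum_{j\text{ active}}\chi_j\Big(f_j(Z;G_j(\hat\chi))-c_j(s)\operatorname{tr}G_j(\hat\chi)\Big),$$
$$\hat m_\sigma(y)=m^0_\sigma(y)+\nu\operatorname{Cov}_0(X,\hat f\mid y).$$

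The reason for this design is as follows. By (4), the term $c_j(s)\operatorname{tr}G$ enters the log-density multiplied by the posterior mean of $\chi_j$. That mean is nearly locally constant in $y$, and so invisible to the score, unless $s$ is close to $s_j$. There $c_j$ vanishes to order $p$, so the oracle can omit the term. Yet once a group has been decoded with all signs $+1$, it contributes exactly $\operatorname{tr}G$ to $f$.

**Lemma 6 (Validity).** *For $K\ge K_0$ and large $d$, uniformly over tame families:*

1. *$\mu$ satisfies Assumption 1, and $\mathrm{TV}(q,q^0)=o(1)$;*
2. *the oracle satisfies Assumption 2;*
3. *with probability $1-o(1)$ over $x\sim q^0$, we have $\big|\log q(x)-\log q^0(x)-\nu\,\mathbb E_0[\hat f\mid x]\big|\le\varepsilon$, where $\hat f$ is formed at $(s,y)=(1,x)$.*

At $s=1$ every index is past. Given $x$, put $\chi^*=\hat\chi(1,x)$. Call a group *good* if $\chi^*=+1$ on it, and call the matrix $G_j(\chi^*)$ of a good group *critical*.

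**Lemma 7 (One matrix per query).** *Given $x$ and all noncritical matrices, any query can be answered using at most $p$ matrix-vector products with a single critical matrix.*

There are $\Omega(N)$ critical matrices, and each trace costs $d'$ products. This gives Theorem 3.

## 4 Outlook

Low-degree approximation in time reduces likelihood evaluation to about $\rho$ divergence computations, and in the worst case no method does substantially better.

Some questions remain. Our bounds match up to a factor $d^\alpha$, at an accuracy $d^{-K}$ whose exponent grows as $\alpha\to0$. We do not know the full tradeoff between this regime and Proposition 1. Like the bound of [XP26], Theorem 3 also uses the score error. It does not cover exact scores, or errors as small as $\varepsilon^2$. Finally, it would be useful to know whether the cost can be amortized over many test points.

## References

- [Ari09] E. Arıkan. Channel polarization. *IEEE Trans. Inf. Theory*, 2009.
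- [BDDD24] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- [CKMM25] S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161.
- [GCB+19] W. Grathwohl, R. Chen, J. Bettencourt, I. Sutskever, D. Duvenaud. FFJORD. *ICLR*, 2019.
- [GCS26] K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
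- [JPWZ21] S. Jiang, H. Pham, D. Woodruff, Q. Zhang. Optimal sketching for trace estimation. arXiv:2111.00664.
- [JTDP26] G. Jagwani, S. Thorp, S. Deger, H. Peiris. StAD: Stein amortized divergence for fast likelihoods with diffusion and flow. arXiv:2605.16486.
- [Kai69] T. Kailath. A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Trans. Inf. Theory*, 1969.
- [KBV23] X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. *ICLR*, 2023.
- [KW26] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- [LSV18] Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.
- [PG26] X. Peng, A. Gao. Flow Perturbation++. arXiv:2601.21177.
- [Pre24] A. Premkumar. Diffusion density estimators. arXiv:2410.06986.
- [SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
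- [SSK+21] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- [ŠVV09] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing. *J. ACM*, 2009.
- [WZZ22] D. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. arXiv:2209.15219.
- [XP26] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
- [YAG14] M. Yassaee, M. Aref, A. Gohari. Achievability proof via output statistics of random binning. *IEEE Trans. Inf. Theory*, 2014.
- [ZLLS14] S. Zou, Y. Liang, L. Lai, S. Shamai. An information theoretic approach to secret sharing. arXiv:1404.6474.

## A Proof of Theorem 2

In this appendix, "poly" means $(dRL)^{O(1)}$, which is at most $e^{O(L)}$.

### A.1 Proof of Lemma 1

The bounds on $|\xi|$ and $|g|$ fail with probability at most $\delta/3$. When they hold, $|\phi_1|,|\phi_2|\le\mathrm{poly}$ on the support of $\mu$. The poles of $\operatorname{sech}$ and $\tanh$ lie outside the strip $|\operatorname{Im}u|\le1$. On that strip,
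$$|\partial_u^j\Psi_u|=O\big(e^{-2|\operatorname{Re}u|}|\phi_1|+e^{-|\operatorname{Re}u|}|\phi_2|\big),\qquad j=0,1,2.\tag{5}$$

For real $u$, let $\mu_u\propto e^{\Psi_u}\mu$. Then $\psi'$ is the mean of $\partial_u\Psi_u$ under $\mu_u$, and $\psi_k'$ is its mean conditioned on $\Omega_k$. Thus $|\psi'-\psi_k'|\le\mathrm{poly}\cdot\mu_u(\Omega_k^c)$. For part 2, it suffices to show $\mu_u(\Omega_k^c)\le e^{-C'L}$ for a large constant $C'$. Let $B_0$ be a large constant multiple of $\rho^2L$, and take $C_2$ larger still.

*Case $R\le\sqrt d$.* Put $\bar\phi=|\phi_1|+|\phi_2|$, so that $|\Psi_u|\le\bar\phi$ for real $u$. Since
$$\bar\phi(X)\le\tfrac32R^2+|\langle\xi,X\rangle|+|\langle g,X\rangle|,$$
we have $\mathbb E\,e^{2\bar\phi(X)}\le4e^{7R^2}$ for each fixed $X$. By Markov's inequality, except with probability $\delta/3$,
$$\int e^{2\bar\phi}d\mu\le e^\Lambda,\qquad\Lambda=7R^2+\log(12/\delta).$$
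Take $\Omega_k=\{\bar\phi\le B_0\}$. Part 1 follows from (5). Jensen's inequality gives $\int e^{\Psi_u}d\mu\ge(\int e^{\bar\phi}d\mu)^{-1}\ge e^{-\Lambda}$, while $\int_{\Omega_k^c}e^{\Psi_u}d\mu\le e^{\Lambda-B_0}$. Hence $\mu_u(\Omega_k^c)\le e^{2\Lambda-B_0}\le e^{-C'L}$.

*Case $R>\sqrt d$.* Now $x_\circ=x$. Take $\Omega_k=\{X:|X-x|\le e^k\sqrt{B_0}\}$. By (5), the derivatives in part 1 are $O(B_0+|g|\sqrt{B_0})$, hence at most $B$.

With $v=|X-x|\operatorname{sech}u$, we have $|\Psi_u+v^2/2|\le|g|v\le v^2/4+|g|^2$. So
$$-\tfrac34v^2-|g|^2\le\Psi_u\le-\tfrac14v^2+|g|^2.$$
Cover the support of $\mu$ by at most $(3R)^d$ unit balls. Except with probability $\delta/3$, the point $X_0$ lies in a ball of mass at least $(\delta/3)(3R)^{-d}$. On that ball $v\le2+|\xi|$, so $\int e^{\Psi_u}d\mu\ge e^{-O(dL)}$. Outside $\Omega_k$, for $|u-k|\le3$, we have $v^2\ge e^{-6}B_0$. Hence $\mu_u(\Omega_k^c)\le\exp(O(dL)-e^{-6}B_0/4)\le e^{-C'L}$. ∎

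### A.2 Proofs of Lemmas 2 and 3

Put $h(u)=\psi_k'(u)+2Bu$ on $[k-3,k+3]$. Under $\mu_u$ conditioned on $\Omega_k$,
$$\psi_k'=\mathbb E\,\partial_u\Psi_u\in[-B,B],\qquad\psi_k''=\operatorname{Var}(\partial_u\Psi_u)+\mathbb E\,\partial_u^2\Psi_u\ge-B.$$
So $h'\ge B$, and $h$ increases by at most $14B$ in total. If $I$ has midpoint $u$ and $r=2\ell$, then
$$\kappa(I)=r\big(h(u+r)-h(u-r)\big)\ge2Br^2.\tag{6}$$

*Proof of Lemma 3.* At a fixed length $\ell$, the intervals $[u-r,u+r]$ cover almost every point at most four times. So $\sum_I\kappa(I)\le2\ell\cdot4\cdot14B$. ∎

*Proof of Lemma 2.* Write $\kappa=\kappa(I)$. By (6), $r\le1$. Take expectations under $\mu_u$ conditioned on $\Omega_k$, and put $Y=\partial_u\Psi_u-\psi_k'(u)$, which has mean zero. For complex $|z|\le r$, the remainder $E_z=\Psi_{u+z}-\Psi_u-z\,\partial_u\Psi_u$ satisfies $|E_z|\le Br^2/2\le\kappa/4$. For real $z$,
$$F(z):=\psi_k(u+z)-\psi_k(u)-z\psi_k'(u)=\log\mathbb E\,e^{zY+E_z}.$$
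Since $h$ is increasing, $F(r)\le r(h(u+r)-h(u))\le\kappa$, and likewise $F(-r)\le\kappa$. Therefore $\mathbb E\cosh(rY)\le e^{5\kappa/4}$.

For complex $\zeta$ we have $|e^\zeta-1-\zeta|\le2(\cosh|\zeta|-1)$ and $|e^\zeta|\le2\cosh|\zeta|$. Using $\mathbb EY=0$, for all complex $|z|\le r$ we get
$$\big|\mathbb E\,e^{zY+E_z}-1\big|\le2\big(\mathbb E\cosh(rY)-1\big)+2(e^{\kappa/4}-1)\,\mathbb E\cosh(rY)\le2(e^{3\kappa/2}-1)<\tfrac12.$$
So $F$ extends analytically to this disc with $|F|\le1$, and its $j$th Taylor coefficient is at most $r^{-j}$ in modulus. The interval $I$ corresponds to $|z|\le r/4$. There, the terms of $F'$ of degree at least $n$ sum to at most $\sum_{j>n}j4^{1-j}/r=O(2^{-n}/\ell)$. ∎

### A.3 Proof of Lemma 4

The times $u$ in question form a deterministic set of size poly. Each query point has the form $y_u+\sigma_uze_i$ with a deterministic $|z|\le1$. By data processing, its law has $\chi^2$-divergence at most $e^{z^2}-1$ from $q_{\sigma_u}$. By Cauchy–Schwarz, the expected error in $S$ at that point is at most $2\eta$. By Markov's inequality, except with probability $\delta/3$, all these errors are at most $\eta'=\mathrm{poly}\cdot\eta/\delta$.

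Fix $u$ and drop it from the notation. By Tweedie's formula,
$$S_i(y+\sigma ze_i)=\frac{\mathbb E[(X_i/\sigma)e^{zX_i/\sigma}\mid y]}{\mathbb E[e^{zX_i/\sigma}\mid y]}-\frac{y_i}{\sigma}-z.$$
For complex $|z|\le1/(3R)$, the denominator is within $0.4$ of $1$. So the ratio is analytic and bounded by $3R$ there. The Taylor polynomial $P$ of degree $n-1$ of the whole expression therefore has error at most $4R\cdot4^{-n}$ for $|z|\le1/(12R)$, and $P'(0)$ is the exact derivative.

The computed interpolant minus $P$ interpolates data of size at most $4R\cdot4^{-n}+\eta'$. The Lebesgue constant of the Chebyshev nodes is at most $n$. By Bernstein's inequality for polynomials, the error in the derivative at $0$ is at most $12Rn^2(4R\cdot4^{-n}+\eta')$.

Finally, $|S(y_u)|\le2R+|\xi|+|g|$. So the total error in (2) is at most $\mathrm{poly}\cdot(4^{-n}+\eta')$, which is at most $\tau$ for large $C_3$ and $C$. ∎

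### A.4 Completing the proof

Work on the events of Lemmas 1 and 4. Every dyadic interval of length $\ell\in[1/(2800B),1]$ has $|\hat\kappa-\kappa|\le8\tau\le1/50$. Such an interval has $\kappa\le1/8$ if it is accepted, and $\kappa\ge2/25$ if it is split.

By Lemma 3, at most $\min\{1/\ell,1400B\ell\}$ intervals of length $\ell$ are split in each $[k,k+1]$. In particular none shorter than $1/(1400B)$ is split, so the algorithm examines only intervals covered by Lemma 4. Summing over dyadic $\ell$ gives at most $150\sqrt B$ splits per unit interval, so the algorithm does not abort. On every run, it makes $O(T\sqrt B\cdot n\cdot dn)=O(d\rho L^{7/2})$ queries.

Gauss–Legendre weights are positive and sum to $\ell$, and the rule is exact in degree less than $n$. By Lemmas 1, 2 and 4, each accepted interval satisfies
$$\Big|Q_I-\int_I\psi'\Big|\le3\tau\ell+O(2^{-n}).$$
These errors sum to at most $\varepsilon/2$. By (5), $|\psi(T)|\le\mathrm{poly}\cdot e^{-T}\le\varepsilon/2$. Equation (1) finishes the proof. ∎

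## B Proof of Lemma 5

In this appendix we observe $Y_t=e^{t/2}U+\xi$, entropies are in bits, and $\Lambda=2\lceil\log^2d\rceil$. Put
$$a=\lceil3/\alpha\rceil,\qquad b=\lfloor\rho^{1/(a+3)}\rfloor.$$

A *staircase of width $w$* with times $t_1<\dots<t_J$ is a finitely supported tuple $(U,\Xi,V_1,\dots,V_J)$, where $\Xi$ is public side information and $V_j\in\mathbb F_2^b$, such that for every $j$:

- $V_j$ can be recovered from $(Y_{t_j+w},\Xi)$ with negligible error;
- up to negligible total variation, $V_j$ is uniform and independent of $(Y_{t_j-w},\Xi,V_{<j})$.

We use the leftover hash lemma [HILL99] in its standard conditional form. Suppose $A\in\mathbb F_2^m$ satisfies $-\log_2\mathbb P(A\mid\mathcal W)\ge k$ except with probability $\zeta$. If $P$ is an independent uniform $\ell\times m$ binary matrix, then $(PA,P,\mathcal W)$ is within $\zeta+2^{(\ell-k)/2}$ in total variation of the same triple with $PA$ replaced by an independent uniform string.

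### B.1 From entropy slopes to sharp thresholds

**Lemma 8.** *Let $(U^c,\Xi^c,A_1^c,\dots,A_J^c)$, $1\le c\le m$, be independent finitely supported tuples, where the $A_j^c$ are bits, $J\le d$ and $m\ge\Lambda$. Let $U,\Xi,A_j$ be the concatenations over $c$. Put*
$$H_j(t)=H(A_j\mid Y_t,\Xi,A_{<j}),\qquad\omega=C_0\sqrt{m\Lambda},$$
*where $C_0\ge4$ is a large absolute constant. If $t_1<\dots<t_J$ satisfy*
$$H_j(t_j-w)-H_j(t_j+w)\ge b+5\omega\quad\text{for all }j,\tag{7}$$
*then $U$ is the signal of a staircase of width $w$ with these times.*

*Proof.* The surprisal $-\log_2\mathbb P(A_j\mid Y_t,\Xi,A_{<j})$ is a sum of $m$ independent nonnegative terms, each exceeding $z$ with probability at most $2^{1-z}$. By Bernstein's inequality, it is within $\omega$ of $H_j(t)$ except with probability $e^{-\Lambda}$. Also, $H_j$ is nonincreasing.

Let $\ell_j=\lceil H_j(t_j+w)+2\omega\rceil$. Draw uniform binary matrices $P_j$ and $P_j'$ of sizes $\ell_j\times m$ and $b\times m$. Set $V_j=P_j'A_j$. The new side information consists of $\Xi$, all the matrices, and all the strings $P_jA_j$.

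*Recovery at $t=t_j+w$.* Decode $A_1,\dots,A_j$ in order. For $i\le j$ we have $H_i(t)\le\ell_i-2\omega$. Given $(Y_t,\Xi,A_{<i})$, list the strings of conditional probability at least $2^{\omega-\ell_i}$. This list contains $A_i$ except with probability $e^{-\Lambda}$. It has at most $2^{\ell_i-\omega}$ entries, and each wrong entry matches $P_iA_i$ with probability $2^{-\ell_i}$. So the total error is at most $J(e^{-\Lambda}+2^{-\omega})$.

*Secrecy at $t=t_j-w$.* For $i\ge j$, monotonicity and (7) give $H_i(t)-\omega\ge\ell_i+b+\omega$. Let $\mathcal W_i$ consist of $Y_t$, $\Xi$, $A_{<i}$ and all the matrices. By the leftover hash lemma, $(P_iA_i,V_i)$ is within $2e^{-\Lambda}$ of being uniform and independent of $\mathcal W_i$.

Since $\mathcal W_i$ determines $\mathcal W_j$ and all earlier pairs, we can replace the pairs by uniform strings one at a time, starting from the last. So $(P_iA_i,V_i)_{i\ge j}$ is within $2Je^{-\Lambda}$ of being uniform and independent of $\mathcal W_j$. Hence $V_j$ is negligibly close to uniform given $\mathcal W_j$ and $(P_iA_i)_{i\ge j}$. These data determine $Y_t$, the new side information, and $V_{<j}$. ∎

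### B.2 Refining a staircase

**Lemma 9.** *Suppose a staircase in dimension $D$ has $J\le d/b$ steps, width $w$, and gaps at least $w$. For $\varphi\in\{b,b^2\}$, there is a staircase in dimension $\varphi^2\Lambda^2D$ with $bJ$ steps, width $w/\varphi$, and gaps at least $w/b$. Its times are $t_j+rw/b$ for $1\le r\le b$. The bound on the coordinates of its signal grows by a factor at most $e^{2w}$.*

*Proof.* Split each $V_j$ into bits $A_{j,r}$, ordered lexicographically, and put
$$h_{j,r}(t)=H(A_{j,r}\mid Y_t,\Xi,\text{earlier bits}).$$
Secrecy gives $h_{j,r}(t)\ge3/4$ for $t\le t_j-w$. Recovery and Fano's inequality give $h_{j,r}(t)\le1/4$ for $t\ge t_j+w$.

Take $m=\varphi^2\Lambda^2$ independent copies. Multiply the signal of copy $c$ by $e^{\tau_c/2}$, where $\tau_c=-4w+8wc/m$. The entropies of Lemma 8 are then
$$H_{j,r}(t)=\sum_{c=1}^mh_{j,r}(t+\tau_c).$$
Let $t=t_j+rw/b-w/\varphi$, which lies in $[t_j,t_j+w]$. Let $k=m/(4\varphi)$, an integer at most $m/8$. Advancing time by $2w/\varphi$ shifts the index $c$ by $k$, so the sum telescopes:
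$$H_{j,r}(t)-H_{j,r}(t+2w/\varphi)=\sum_{c=1}^k\big(h_{j,r}(t+\tau_c)-h_{j,r}(t+\tau_{m+c})\big)\ge\frac k2=\frac{\varphi\Lambda^2}8.$$
Here we used $t+\tau_c\le t_j-w$ and $t+\tau_{m+c}\ge t_j+w$ for $c\le k$.

For large $d$, this exceeds $b+5C_0\varphi\Lambda^{3/2}$, so (7) holds. The new times are increasing with gaps at least $w/b$, because the old gaps are at least $w$. Apply Lemma 8. ∎

### B.3 Completing the proof

Start with $m=b^2\Lambda^2$ independent uniform signs $U^c$, and let $A_1^c$ be the corresponding bits. By the I-MMSE formula [GSV05],
$$-H_1'(t)=\frac{m\,e^t}{2\log2}\,\mathbb E\operatorname{Var}(U^1\mid Y_t)=\Omega(m)\qquad(|t|\le1).$$
So (7) holds with $t_1=0$ and $w=1/b$. Lemma 8 gives a one-step staircase.

Apply Lemma 9 with $\varphi=b$ a total of $a-1$ times, and then once with $\varphi=b^2$. The result has $N=b^a$ steps, gaps at least $b^{-a-1}$, and width $w=b^{-a-2}$. Since $b^{2a+6}\le\rho^2$ and $b\ge d^{\Omega(1)}$, its dimension is
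$$D=b^{2a+4}\Lambda^{2a+2}\le\rho^2/64.$$
The widths along the way sum to at most $2/b$. So all times lie in $[0,2/b]$, and all coordinates are bounded by $e^{4/b}\le2$. For large $d$ we also have $\rho\ge N\ge2^{-a}\rho^{a/(a+3)}\ge\rho d^{-\alpha/2}$.

The recovery and secrecy errors are averages over $\Xi$. Condition on a value of $\Xi$ for which their sum is negligible, and let $\chi_j$ be the first bit of $V_j$, written as a sign.

Finally, replace $U$ by $2U$, which has norm at most $4\sqrt D\le\rho/2$. Time $t$ now corresponds to $s=e^t/4$. The thresholds $s_j=e^{t_j}/4$ lie in $[\frac14,\frac12]$ and have gaps at least $\Delta=b^{-a-1}/4$. Moreover $s_j+w\ge s_je^w$ and $s_j-w\le s_je^{-w}$, so recovery and secrecy carry over. Lastly, $w\ge1/d$ and $w/\Delta=4/b\le d^{-\beta}$ for $\beta=\alpha/(2a+6)$. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 6

All norms are under $\mathbb P_0$, and all bounds are uniform in $s$. For a tame family, $f$, $\hat f$ and their individual terms are bounded by $d^{O(1)}(1+|Z|^2)$. The variable $|Z|$ has bounded moments of each fixed order, and $\mathbb P_0(|Z|>2)\le e^{-\Omega(d)}$. So $v=W-1$ satisfies
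$$\|v-\nu f\|_8\text{ is negligible},\qquad\|v\|_8\le\nu d^{O(1)}.$$
Since $\nu=d^{1-K}$ and $\eta=d^{-K-K_1}$, we can choose $K_0$ so that each term $\nu d^{O(1)}$ below is $o(1)$, and each term $\nu^2d^{O(1)}$ is $o(\eta)$.

*Part 1.* We have $0\le W\le2$ and $\mathbb E_0|W-1|=o(1)$. So $\mu$ is a probability measure, $\mathrm{TV}(q,q^0)=o(1)$, and $q_\sigma\le4q^0_\sigma$. On its support, $|X|\le\rho/2+2\le\rho\le R$.

*Part 2.* Let $\Gamma=m_\sigma(y)-m^0_\sigma(y)$. Bayes' rule gives $m_\sigma(y)=\mathbb E_0[XW\mid y]/\mathbb E_0[W\mid y]$, which rearranges to
$$\Gamma=\operatorname{Cov}_0(X,v\mid y)-\Gamma\,\mathbb E_0[v\mid y].$$
Both $\|X\|_8$ and $\|\Gamma\|_8$ are $O(\sqrt d)$, so Hölder's inequality gives $\|\Gamma\|_4=O(\sqrt d\,\|v\|_8)$. Using the identity once more,
$$\|\Gamma-\nu\operatorname{Cov}_0(X,f\mid y)\|_2\le O(\sqrt d\,\|v\|_8^2)+\text{negligible}=o(\eta).\tag{8}$$

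It remains to bound $\nu\operatorname{Cov}_0(X,f-\hat f\mid y)$. Write
$$f-\hat f=f_{\rm err}+\sum_{j\text{ active}}\chi_jc_j(s)\operatorname{tr}G_j(\hat\chi)+\sum_{j\text{ future}}\chi_jf_j(Z;G_j(\chi)).$$

The term $f_{\rm err}$ vanishes unless some past sign is decoded incorrectly. By Lemma 5 and Hölder's inequality, $\|f_{\rm err}\|_4$ is negligible, and so is its contribution.

There is at most one active term. By (3) and $|\operatorname{tr}G|\le d^2$, it is $O(d^{2-\beta p})$. Its contribution is $O(\nu d^{5/2-\beta p})=O(\varepsilon d^{-K_1-1/2})=o(\eta)$.

For a future index $j$, introduce a second observation $U'=U+\xi'/\sqrt w$, and put $X'=(U',Z,0)$. Abbreviate $f_j=f_j(Z;G_j(\chi))$, and let $\mathcal F$ be generated by $(y,U',Z,\chi_{<j})$. Since $\xi'$ is independent and centered,
$$\operatorname{Cov}_0(X,\chi_jf_j\mid y)=\mathbb E_0\big[(X'-m^0_\sigma(y))\,f_j\,\chi_j\mid y\big]=\mathbb E_0\big[(X'-m^0_\sigma(y))\,f_j\,\mathbb E_0[\chi_j\mid\mathcal F]\mid y\big].$$
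The two observations of $U$ are together equivalent to one observation at ratio $s+w\le s_j-w$, and $Z$ is independent of $(U,\chi)$. By Lemma 5, the bounded variable $\mathbb E_0[\chi_j\mid\mathcal F]$ has negligible $L^4$ norm. The product of the other factors has $L^4$ norm $d^{O(1)}$, because $w\ge1/d$. So the future terms contribute negligibly.

Together with (8), this gives $\|\hat m_\sigma-m_\sigma\|_{L^2(q^0_\sigma)}=o(\eta)$. Since $q_\sigma\le4q^0_\sigma$ and $\sigma\ge1$, Assumption 2 follows.

*Part 3.* We have
$$\log\frac{q(x)}{q^0(x)}=\log(1+\mathbb E_0[v\mid x])-\log(1+\mathbb E_0v).$$
Each $G_j(\chi)$ depends only on $\chi_{<j}$, and $\mathbb E_0|\mathbb E_0[\chi_j\mid\chi_{<j}]|$ is negligible. So $\mathbb E_0f$ and $\mathbb E_0v$ are negligible. At $s=1$ we have $f-\hat f=f_{\rm err}$. By Markov's inequality, with probability $1-o(1)$, the quantity $\mathbb E_0[v\mid x]$ has modulus at most $\nu d^{O(1)}$ and is negligibly close to $\nu\,\mathbb E_0[\hat f\mid x]$. Linearizing the logarithm costs $\nu^2d^{O(1)}=o(\varepsilon)$. ∎

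### C.2 Proof of Lemma 7

Fix a query $(s,y)$. Its decoded signs $\hat\chi$ do not depend on any matrix. The critical matrix of a good group appears in $\hat f$ only if the group has a past or active index and $\hat\chi$ agrees with $\chi^*$ before the group. If there is no such group, no products are needed. Otherwise let $\mathcal I$ be the last such group, and let $G$ be its critical matrix.

Every earlier good group is entirely past, and $\hat\chi=\chi^*=+1$ on it. By (4), its terms sum to a constant, which does not affect the covariance. So $G$ is the only critical matrix on which the answer depends.

Let $j\in\mathcal I$. The covariance of $f_j(Z;G)$ with $U$ is zero, and
$$\operatorname{Cov}_0(Z_k,f_j(Z;G)\mid y)=\frac{2r_{jk}\,Gz_k}{s+\lambda_k}.$$
This handles the past indices. For an active index, the $Z_k$-component is the same vector multiplied by $\mathbb E_0[\chi_j\mid y]$. By (4), the $U$-component is
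$$\operatorname{Cov}_0(U,\chi_j\mid y)\sum_kr_{jk}z_k^\top Gz_k,$$
since the trace term has been subtracted. All of these are determined by $Gz_1,\dots,Gz_p$. ∎

### C.3 Completing the proof

First draw the matrices without conditioning on tameness, and draw $x\sim q^0$ independently. The oracle formula is defined for every family. Fix the algorithm's random seed.

By Lemma 5, $\chi$ is negligibly close to uniform, and $\chi^*=\chi$ except with negligible probability. Since $M\to\infty$, with probability $1-o(1)$ there are $M'\ge2^{-p-2}M$ critical matrices. Condition on such an $x$ and on all noncritical matrices. By (4),
$$\mathbb E_0[\hat f\mid x]=\text{a known number}+\sum_{G\text{ critical}}\operatorname{tr}G.$$

By Lemma 7, the algorithm can be simulated with at most $p\,d^{1-\alpha}\rho$ adaptive matrix-vector products. For large $d$, this is less than $M'd'=\Omega(\rho d^{1-\alpha/2})$.

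We may assume that each product uses a unit vector orthogonal to those used earlier with the same matrix. By rotational invariance, such a product reveals one row and column of the unexplored block, and leaves an independent GOE block of size one less. By induction, the unexplored blocks are independent GOE matrices given the transcript, and at least one is nonempty at the end. So the sum of the critical traces is conditionally Gaussian with variance at least 2.

It follows that the output is within $2\varepsilon$ of $\log q^0(x)+\nu\,\mathbb E_0[\hat f\mid x]$ with conditional probability $O(\varepsilon/\nu)=O(1/d)$. By part 3 of Lemma 6, the probability that the family is tame and the output is within $\varepsilon$ of $\log q(x)$ is $o(1)$.

Tameness has probability $1-o(1)$, so some tame family has success probability $o(1)$ over the seed and $x\sim q^0$. By Lemma 6, this family gives a valid instance, and drawing $x$ from $q$ instead changes the success probability by $o(1)$. ∎

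## D Proof of Proposition 1

We combine Kailath's likelihood-ratio formula [Kai69] with a martingale discretization bound in the spirit of [BDDD24].

Let $\theta_s=sX_0+\mathsf B_s$, where $\mathsf B$ is a Brownian motion and $\theta_1=x$. Given $x$, this path is a Brownian bridge from $0$ to $x$, so the algorithm can simulate it. The posterior mean $M_s=m_{1/\sqrt s}(\theta_s/s)$ is a martingale, and Itô's formula gives
$$\log\frac{q(x)}{\gamma_1(x)}=\int_0^1\langle M_s,d\theta_s\rangle-\frac12\int_0^1|M_s|^2ds.$$

Take the grid $s_0=(c\varepsilon\delta/R)^2$, $s_{k+1}=\min\{1,(1+h)s_k\}$, where $c$ is a small constant. Estimate the right side by replacing $M$ with $\hat M$, which equals $0$ before $s_0$ and $\hat m_{1/\sqrt{s_k}}(\theta_{s_k}/s_k)$ on $[s_k,s_{k+1})$. The error is
$$\int_0^1\langle M_s-\hat M_s,\ d\theta_s-M_s\,ds\rangle+\frac12\int_0^1|M_s-\hat M_s|^2ds.$$
The process $\theta_s-\int_0^sM_r\,dr$ is a Brownian motion in the filtration of $\theta$. So the expected absolute error is at most $\sqrt{\mathcal E}+\mathcal E/2$, where $\mathcal E=\int_0^1\mathbb E|M_s-\hat M_s|^2ds$.

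Put $v(s)=\mathbb E|X_0-M_s|^2\le\min\{R^2,d/s\}\le\rho^2/s$. By the martingale property and summation by parts,
$$\mathcal E\le s_0R^2+2h\sum_ks_k\big(v(s_k)-v(s_{k+1})\big)+O(\eta^2L)\le s_0R^2+O(h\rho^2L+\eta^2L).$$
Choose $h=c(\varepsilon\delta)^2/(\rho^2L)$. Then $\mathcal E\le(\varepsilon\delta)^2/4$, and Markov's inequality gives the guarantee. The grid has $O(L/h)$ points, and each costs one query. ∎
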